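# Equilibria of Entrywise Adversarial Learning for Missing Data Imputation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incomplete data are common in practice, and generative adversarial networks (GANs) are a popular tool for imputing them. The recent method GANImputer fills the missing entries with independent noise and trains a generator against a discriminator that classifies every entry separately. However, it is not known which distribution this game teaches the generator. In this work, we solve the game at the population level and obtain three results for entries missing independently at a common rate. First, with three or more features, an unrestricted generator learns the data law if and only if the data are already distributed as the filling noise. This requires no assumption on the data. Second, for data on a $k$-dimensional manifold in general position, a generator with exactly $k$ latent variables is consistent, whereas surplus latent variables are spent on entries of pure noise. Finally, the non-saturating loss, which leaves the equilibrium of an ordinary GAN unchanged, changes this one. In high dimension it recovers the manifold data below an explicit critical missing rate and, under a nondegeneracy condition, fails above it. The critical rate is $1/2$ when $k$ is negligible relative to the number of features.**

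***Index Terms*—Missing data, imputation, adversarial learning, equilibrium, phase transition**

## I. Introduction

Missing values arise in most large measurement systems, and a model of the complete data is a natural tool for recovering them. Several methods learn such a model with a GAN [1]. For instance, Yoon et al. [2] proposed GAIN, in which a conditional generator completes a row and a discriminator guesses the mask. Li et al. [3] proposed MisGAN, which masks the generated rows before comparing them with the data. Both works analyze when the optimal generator reproduces the data law.

Recently, GANImputer [4] introduced a different game as the first of its three stages. The missing entries are filled with independent Gaussian noise. The discriminator must label the observed entries as real, and both the filled and the generated entries as fake. The generator is unconditional, and its output is never masked. The later stages fit latent variables to the observed entries and fine-tune the generator.

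It should be noted that the purpose of this game, which is to approximate the law of the complete data, has not been examined. The generalization bound in [4] concerns the final reconstruction and does not involve the discriminator. The classical argument of [1] does not apply either, because the outputs of the discriminator have different real classes and one generator must satisfy all of them.

In this paper, we ask what the game learns. We compute its solution for every data law and every missing mechanism that permits complete rows. For entries missing independently at a common rate, we prove that the minimax loss of [4] makes an unrestricted generator inconsistent for all data laws but one, once there are three features. We then show how the latent dimension controls this failure, and locate the sharp missing rate up to which the non-saturating loss repairs it.

Section II reviews the closest work. Section III formulates and solves the game, and Section IV states the main results. Section V evaluates the formulas, Section VI concludes, and the proofs are in the Appendix.

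## II. Related work

Existing guarantees for adversarial learning from incomplete data concern other games. AmbientGAN [5] and MisGAN [3] apply the corruption to the generated samples, so consistency reduces to identifiability. GAIN [2], FragmGAN [6], and the recent method of Liu et al. [7] let the generator produce the missing entries of real rows. Discriminators with one output per coordinate are also used for images [8] and text [9]. To our knowledge, none of these works determines the solution of the game in [4].

The closest results concern a scalar discriminator that receives an additional, fixed source of fake samples. Sung et al. [10] and Asokan and Seelamantula [11] showed that the optimal generator is then governed by a difference of densities. Sinha et al. [12] showed that it remains the data law if the additional samples have disjoint support. Our game with one feature is of this type, and Theorem 1 extends their pointwise optimization to vector labels. Our main results, Theorems 2–4, concern effects that require several outputs.

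Shannon et al. [13] identified a divergence whose gradient is the non-saturating update, and we use their construction to define an objective for general losses. As they note, the minimax and non-saturating losses lead an unrestricted generator to the same law in an ordinary GAN. Here the two laws can be asymptotically singular. We also use the dimension-counting idea of Arjovsky and Bottou [14] and the orthogonal decomposition of product spaces [15].

## III. The Entrywise Game

### A. Motivation

Let $\boldsymbol x\in\mathbb R^d$ have law $p$, let $\boldsymbol m\in\{0,1\}^d$ be its mask, and let $O=\{j:m_j=1\}$ be the observed set. We always assume $\mathbb P(O=[d])>0$. We call the missingness *uniform* if the $m_j$ are independent of each other and of $\boldsymbol x$, with missing rate $\rho\in(0,1)$ and observation rate $\pi=1-\rho$.

The filled row $\bar{\boldsymbol x}$ keeps $x_j$ for $j\in O$ and has an independent draw from a law $\nu_j$ in each position $j\notin O$. Put $\nu=\nu_1\otimes\cdots\otimes\nu_d$. In [4], $\nu_j$ is the Gaussian with the mean and variance of the observed values of feature $j$. Let $r$ be the law of $\bar{\boldsymbol x}$, and define
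$$\eta_j(\boldsymbol y)=\mathbb P(m_j=1\mid\bar{\boldsymbol x}=\boldsymbol y),\qquad \boldsymbol\eta=(\eta_1,\dots,\eta_d).$$

The filled entries are labelled fake so that the generator will not imitate them. One may therefore hope that it learns $p$ rather than $r$.

### B. Adversarial Learning with Entrywise Labels

Let $q$ be the generated law. The first stage of GANImputer solves $\min_q\max_{\mathcal D}V(\mathcal D,q)$, where
$$V=\sum_{j=1}^d\Big(\mathbb E\big[m_j\log\mathcal D_j(\bar{\boldsymbol x})+(1-m_j)\log(1-\mathcal D_j(\bar{\boldsymbol x}))\big]+\int\log(1-\mathcal D_j)\,dq\Big).\tag{1}$$
As in [1], we allow every measurable $\mathcal D:\mathbb R^d\to[0,1]^d$. Write $q=ur+q^\perp$, where $q^\perp$ is singular to $r$. Pointwise maximization gives
$$\mathcal D=\frac{\boldsymbol\eta}{1+u}\quad r\text{-a.e.},\qquad \mathcal D=\boldsymbol 0\quad q^\perp\text{-a.e.}\tag{2}$$

More generally, let the generator minimize $\int\Psi(\mathcal D)\,dq$, where $\Psi(\boldsymbol t)=\frac1d\sum_j\psi(t_j)$. The loss $\psi:[0,1]\to[-\infty,\infty]$ is continuous, strictly decreasing, and integrable near $1$. We use the conventions $\infty-\infty=\infty$ and $\infty\cdot0=0$. The *minimax* loss is $\psi(t)=\log(1-t)$, and the *non-saturating* loss is $\psi(t)=-\log t$. Define
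$$F(q)=\int\!\!\int_0^{u(\boldsymbol y)}\Psi\Big(\frac{\boldsymbol\eta(\boldsymbol y)}{1+v}\Big)dv\,r(d\boldsymbol y)+\psi(0)\,q^\perp(\mathbb R^d).\tag{3}$$
The derivative of the inner integral in $u$ is the loss that the generator sees at the optimal discriminator.

Substituting (2) into (1) gives the $r$-integral of
$$\sum_j\big[\eta_j\log\eta_j+(1+u-\eta_j)\log(1+u-\eta_j)-(1+u)\log(1+u)\big].$$
Differentiating in $u$ shows that, for the minimax loss, $\max_{\mathcal D}V=d\,F(q)+\text{const}$. Thus minimizing $F$ is exactly the problem posed in [4].

### C. Latent Dimension

Let $\mathcal Q(d_z)$ be the set of laws concentrated on a countable union of locally Lipschitz images of $\mathbb R^{d_z}$. It contains the law of every locally Lipschitz generator with $d_z$ latent variables, and it is closed under countable mixtures. For $d_z\ge d$ it contains all laws, and we call the generator *unrestricted*.

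### D. Overall Solution

For real $\lambda<\psi(0)$, define
$$u_\lambda(\boldsymbol y)=\inf\Big\{v\ge0:\Psi\Big(\frac{\boldsymbol\eta(\boldsymbol y)}{1+v}\Big)\ge\lambda\Big\}.\tag{4}$$

**Theorem 1.** *There is a unique $\lambda$ with $\int u_\lambda\,dr=1$. The law $q^*=u_\lambda r$ is the unique minimizer of $F$ over all laws. Moreover, the unrestricted game has a Nash equilibrium, and the generated law in every Nash equilibrium is $q^*$.*

## IV. Theoretical Analysis

We first compare $q^*$ with $p$ for the loss used in [4]. Write $\chi^2(p\|\nu)=\int(dp/d\nu-1)^2d\nu$, with value $\infty$ if $p\not\ll\nu$.

**Theorem 2.** *Suppose the missingness is uniform and $\psi$ is the minimax loss. Let $p$ be any law on $\mathbb R^d$ and $\nu$ any product law.*

*(a) If $d\ge3$, then $q^*=p$ if and only if $p=\nu$. For $d=2$ and every $\rho$, this equivalence fails for some $p$ with its moment-matched Gaussian $\nu$.*

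*(b) If $d\ge4$, then*
$$\chi^2(q^*\|\nu)\le\Big(\pi^2+\frac{4\rho}{d}\Big)\chi^2(p\|\nu).\tag{5}$$

*(c) The factor in (5) cannot be replaced by any number smaller than $(\pi+2\rho/d)^2$.*

Part (a) covers discrete, continuous, and singular data. It also shows that another independent fill, such as zeros or draws from the true marginals, does not give consistency for any data with dependent features.

The factor in (5) is less than one, so the equilibrium is pulled toward pure noise. The filled data themselves satisfy $\chi^2(r\|\nu)\le\pi^2\chi^2(p\|\nu)$, with an optimal constant. Hence the entrywise labels improve this factor by at most $4\rho/d$ over an ordinary GAN trained on $\bar{\boldsymbol x}$.

Next we consider the latent variable model that motivates [4].

**Assumption 1.** *Each $\nu_j$ is a nondegenerate Gaussian. The data satisfy $\boldsymbol x=\mathcal G_0(\boldsymbol z)$, where $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\boldsymbol I_k)$, $1\le k<d$, and $\mathcal G_0$ is locally Lipschitz. Every $k$ coordinates of $\boldsymbol x$ have a joint density.*

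Let $r_S=\mathbb P(\bar{\boldsymbol x}\in\cdot\,,\,O=S)$.

**Theorem 3.** *Suppose Assumption 1 holds, $k\le d_z<d$, and $\ell=d_z-k$. Then $F$ has a unique minimizer over $\mathcal Q(d_z)$, whatever the missing mechanism.*

*(a) For the minimax loss, the minimizer is*
$$\sum_{|S|\ge d-\ell}\frac{r_S}{e^{\tau/|S|}-1},\tag{6}$$
*where $\tau>0$ makes the total mass one.*

*(b) If $\psi(0)=\infty$, the minimizer is the law of $\boldsymbol x$ given $O=[d]$.*

*(c) Suppose the missingness is uniform. Then (6) equals $p$ if and only if $\ell=0$. Along every minimizing sequence of locally Lipschitz generators for (1) with Gaussian latent variables, the generated laws converge to (6) in total variation. Let $N=d-|S|$ be the number of noise entries in a sample from (6), and let $d\to\infty$ with $\rho$ fixed. Then $\mathbb P(N=\ell)=1-O(1/d)$ for fixed $\ell$, and $N/d\to\min(\gamma,\rho)$ in probability if $\ell/d\to\gamma$.*

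The theorem shows that it is the latent bottleneck that keeps the noise out of the minimax generator. With one surplus latent variable, almost every generated row in high dimension contains an entry of pure noise. The support of (6) then contains every data point with one entry changed arbitrarily. Thus fitting the observed entries within this support, as the second stage of [4] attempts, does not determine any missing entry. The non-saturating loss removes this defect, but under informative missingness it inherits the bias of complete-case analysis.

Finally, we ask whether the non-saturating loss still works without the bottleneck. We consider a sequence of models with $d\to\infty$ and $k/d\to\alpha\in[0,1)$. Let $H$ be the binary entropy in nats, and put
$$\Delta=H(\alpha)+(1-\alpha)\log\frac\rho\pi,\qquad \rho^*(\alpha)=\frac1{1+\exp\big(H(\alpha)/(1-\alpha)\big)}.\tag{7}$$
Then $\Delta$ has the sign of $\rho-\rho^*(\alpha)$. The failure statement needs the following condition, which says that somewhat fewer than $k$ entries do not nearly determine another one.

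**Assumption 2.** *There are integers $0\le s<k$ with $k-s=o(d)$ and numbers $\Lambda=o(d)$ with the following property. For a uniformly random $s$-subset $S$ independent of $\boldsymbol x$, with probability at least $1/2$,*
$$\max_{j\notin S}\mathrm{KL}\big(\nu_j\,\|\,\mathrm{Law}(x_j\mid\boldsymbol x_S)\big)\le\Lambda.$$

Lemma 5 verifies both assumptions for random linear and one-layer leaky ReLU models, for every $\alpha$.

**Theorem 4.** *Suppose the missingness is uniform, $\psi(0)=\infty$, and Assumption 1 holds. Then $q^*=(1-\beta)p+\beta q_0$, where $q_0$ has a Lebesgue density, $\beta=\mathrm{TV}(q^*,p)$, and*
$$\frac\beta{1-\beta}\le\frac{\mathbb P(|O|\le k)}{\pi^d}.\tag{8}$$
*For fixed $\rho$, the following statements hold as $d\to\infty$.*

*(a) If $\rho<\rho^*(\alpha)$, then $\beta\le e^{d\Delta+o(d)}\to0$.*

*(b) If $\rho>\rho^*(\alpha)$ and Assumption 2 holds, then $1-\beta\le e^{-d\Delta+o(d)}\to0$.*

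*(c) If $\rho<1-\alpha$ and Assumption 2 holds, then $\beta/(1-\beta)=e^{d\Delta+o(d)}$ and $q_0\le e^{o(d)}\,\mathrm{Law}(\bar{\boldsymbol x}\mid|O|\le k)$.*

The mechanism is a competition between two rare kinds of rows. A loss with $\psi(0)=\infty$ forbids any row with an identifiable fake entry. This leaves the complete rows, and the rows with so few real entries that no fake one can be identified. The generator concentrates on the kind that is less rare.

The threshold is the same for all such losses. It lies strictly below $1-\alpha$, the rate up to which a typical row has more than $k$ observed entries.

In contrast, by Lemmas 1 and 3, the minimax equilibrium puts mass at most $(2-\pi)\pi^{d-1}$ on the data manifold. Below the threshold, the total variation distance between the two equilibria therefore tends to one.

## V. Numerical Results

In this section, we evaluate the formulas above. No network is trained. Tables I and II use $d=33$ and the three missing rates of the Tennessee Eastman experiment in [4].

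TABLE I: Bounds on the optimal factor in (5).

| $\rho$ | 0.2 | 0.5 | 0.8 |
|---|---|---|---|
| Lower bound | 0.660 | 0.281 | 0.062 |
| Upper bound | 0.664 | 0.311 | 0.137 |

TABLE II: Probability that a sample from (6) lies on the data manifold.

| $d_z-k$ | $\rho=0.2$ | $\rho=0.5$ | $\rho=0.8$ |
|---|---|---|---|
| 0 | 1 | 1 | 1 |
| 1 | 0.11 | 0.030 | 0.0078 |
| 2 | 0.025 | 0.0019 | 0.00012 |

TABLE III: Critical missing rate (7).

| $\alpha$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| $\rho^*(\alpha)$ | 0.500 | 0.411 | 0.321 | 0.200 | 0.095 |

Table II shows that the effect of a surplus latent variable is already large in moderate dimension. The ablation in [4] reports that omitting the fine-tuning stage more than doubles the imputation error. This is compatible with a biased first stage, although it is not a test of our results.

## VI. Conclusions

We have determined the law learned by the adversarial stage of GANImputer. Under uniform missingness and with at least three features, the unrestricted minimax equilibrium is correct only for pure noise. For manifold data, an exact latent dimension restores consistency, and so does the non-saturating loss with a bottleneck or, asymptotically, below a critical missing rate.

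One limitation is that the analysis uses the population objective and an unrestricted discriminator. In particular, the positive results rely on complete rows, which have probability $\pi^d$. They give no guarantee on sample complexity or training dynamics.

## APPENDIX A: PROOF FOR THEOREM 1

Call $\boldsymbol y$ *active* if $v\mapsto\Psi(\boldsymbol\eta(\boldsymbol y)/(1+v))$ is not identically $\psi(0)$. At an active point, this function is continuous, finite for $v>0$, and strictly increasing to $\psi(0)$. At other points $u_\lambda=0$. Hence $u=u_\lambda$ is characterized pointwise by
$$\Psi\big(\boldsymbol\eta/(1+u)\big)\ge\lambda,\quad\text{with equality where }u>0.\tag{9}$$
A complete row almost surely has all $\eta_j>0$, so the active set has positive $r$-measure.

For later use, let $R$ be any Borel set whose active part has positive $r$-measure. The function $u_\lambda$ is bounded by its finite value at $\boldsymbol\eta=\boldsymbol 1$. By dominated and monotone convergence, $\lambda\mapsto\int_Ru_\lambda\,dr$ is continuous with limits $0$ and $\infty$. It is strictly increasing once positive. Thus a unique $\lambda$ makes $q_R=1_Ru_\lambda r$ a probability law.

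Since $\psi$ is integrable near $1$, the inner integral in (3) is at least $-C(1+u)$. For $u=u_\lambda$ it is at most $\lambda u_\lambda$. So $F$ is well defined and $F(q_R)$ is finite. For any law $q$ with $u=0$ outside $R$, we have
$$F(q)-F(q_R)=\int_R\int_{u_\lambda}^{u}\Big[\Psi\Big(\frac{\boldsymbol\eta}{1+v}\Big)-\lambda\Big]dv\,dr+(\psi(0)-\lambda)\,q^\perp(\mathbb R^d).\tag{10}$$
The inner integral is nonnegative and convex in $u$, and it vanishes only at $u_\lambda$. Hence $q_R$ is the unique minimizer among these laws. Taking $R=\mathbb R^d$ gives the first two claims.

Suppose (10) tends to zero along a sequence $q_n$. Every subsequence then has a further subsequence on which $u_n\to u_\lambda$ almost everywhere in $R$. By dominated convergence,
$$\mathrm{TV}(q_n,q_R)=\int_R(u_\lambda-u_n)_+\,dr\to0.\tag{11}$$

By (2) and (9), the pair $(\boldsymbol\eta/(1+u_\lambda),q^*)$ is a Nash equilibrium. Conversely, let $(\mathcal D,q)$ be one. Then (2) holds, so $\lambda'=\int\Psi(\mathcal D)\,dq\ge F(q)>-\infty$. Comparison with point masses shows that $\Psi(\mathcal D)\ge\lambda'$ everywhere, with equality $q$-almost everywhere. The active points give $\lambda'<\psi(0)$, so $q^\perp=0$. By (9), $u=u_{\lambda'}$, and normalization gives $q=q^*$. ∎

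## APPENDIX B: PROOF FOR THEOREM 2

Put $c=1-\pi/2$. For a vector $\boldsymbol a$, write $|\boldsymbol a|=(\frac1d\sum_ja_j^2)^{1/2}$. For a vector of measures, $|\cdot|$ is applied to the densities with respect to any dominating measure.

The first lemma replaces the logarithmic condition (9) by a quadratic one.

**Lemma 1.** *The density $u=dq^*/dr$ satisfies*
$$u\le\big|(cu+\eta_j-\pi/2)_j\big|,\qquad u\le\big|(2\eta_j/\pi-1)_j\big|\le 2/\pi-1.\tag{12}$$

*Proof.* Let $\mathcal D$ be as in (2) and $\sigma=(r+q^*)/2$. Then $\int\mathcal D_j\,d\sigma=\pi/2$. By (9) and Jensen's inequality, $\lambda\le\int\Psi(\mathcal D)\,d\sigma\le\log c$.

The first bound is trivial where $u=0$. At a point with $u>0$, put $b=u/(1+u)$ and $\xi_j=(\mathcal D_j-\pi/2)/c$. Then
$$1-\xi_j=\frac{1-\mathcal D_j}{c}\ge\frac bc,\qquad \frac1d\sum_j\log(1-\xi_j)=\lambda-\log c\le0.$$
In particular some $\xi_j\ge0$, so $b/c\le1$. For $\xi<1$ we have the elementary inequality
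$$-\log(1-\xi)\le\xi+\frac{\xi^2}{2\min(1,1-\xi)}.$$
It follows that $0\le\frac1d\sum_j\big(\xi_j+c\xi_j^2/(2b)\big)$. Multiplying by $2bc$ and adding $b^2$ gives $b^2\le\frac1d\sum_j(b+c\xi_j)^2$. Multiplying by $(1+u)^2$ gives the first bound. The triangle inequality then gives $u\le cu+|(\eta_j-\pi/2)_j|$, which is the second. The last bound uses $0\le\eta_j\le1$. ∎

Let $E_j$ act on measures by replacing coordinate $j$ with an independent draw from $\nu_j$, and let $E_I=\prod_{j\in I}E_j$. Define
$$\mu_S=E_{S^c}\,p=p_S\otimes\nu_{S^c},\qquad w_S=\pi^{|S|}\rho^{d-|S|},$$
$$T_j=\pi+\rho E_j,\qquad M_j=(2-T_j)\prod_{i\ne j}T_i,\qquad K_j=c+\frac\pi2M_j.$$
We have $r=\sum_Sw_S\mu_S=\prod_iT_i\,p$ and $\eta_jr=\pi\prod_{i\ne j}T_i\,p$. So Lemma 1 gives the inequalities of measures
$$q^*\le|(M_jp)_j|,\qquad\text{and}\qquad p\le|(K_jp)_j|\ \text{ if }q^*=p.\tag{13}$$

On densities with respect to $\nu$, $E_j$ integrates out coordinate $j$. We use the Efron–Stein decomposition [15, Ch. 8]. It states that $L^2(\nu)$ is an orthogonal sum of spaces $\mathcal H_J$, $J\subseteq[d]$, where $\mathcal H_\emptyset$ consists of the constants. On $\mathcal H_J$, the operator $E_j$ is zero if $j\in J$ and the identity otherwise.

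If $|J|=n$, then $M_j$ acts on $\mathcal H_J$ as multiplication by
$$(2-\pi)\pi^{n-1}\quad(j\in J),\qquad \pi^n\quad(j\notin J).\tag{14}$$

**Part (b).** The mean square of (14) over $j$ is $a_n=\pi^{2n-2}(\pi^2+4n\rho/d)$, and $a_0=1$. For $d\ge4$,
$$a_n-a_{n+1}=\pi^{2n-2}\big[\pi^2\rho(1+\pi-4/d)+4n\rho(1-\pi^2)/d\big]\ge0.$$
We may assume that $f=dp/d\nu$ is in $L^2(\nu)$, with components $f_J$. By (13),
$$1+\chi^2(q^*\|\nu)\le\sum_Ja_{|J|}\|f_J\|^2\le1+a_1\chi^2(p\|\nu).$$

**Part (a).** If $p=\nu$, then $r=\nu$ and $\boldsymbol\eta$ is constant, so $q^*=\nu$.

Conversely, suppose $q^*=p$ and $d\ge3$. For $n\ge2$, the numbers (14) lie in $(0,1)$, and hence so do the eigenvalues of $K_j$ on $\mathcal H_J$. For $n=1$, the eigenvalue is $1+\pi\rho/2$ for one $j$ and $1-\pi\rho/2$ for the others. Its mean square is
$$1-\pi\rho\,(1-2/d-\pi\rho/4)<1.$$
So there is $\kappa<1$ such that, on every $\mathcal H_J$ with $J\ne\emptyset$, the mean square eigenvalue of the $K_j$ is at most $\kappa^2$.

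To use this for an arbitrary law, we must first show that it has a square-integrable density.

**Lemma 2.** *If $d\ge3$ and $p\le|(K_jp)_j|$, then $p\le C\nu$ for some finite $C$.*

*Proof.* Let $\Gamma_n=\sum_{|S|\le n}\mu_S$, so that $p\le\Gamma_d$ and $\Gamma_0=\nu$. We assume $p\le C\Gamma_n$ with $n\ge1$ and prove $p\le C'\Gamma_{n-1}$.

Let $g=dp/d\Gamma_n\in[0,C]$. Fix $S$ with $|S|=n$ and put $\Gamma=\Gamma_n-\mu_S$, so that $p=g\mu_S+g\Gamma$. Since $E_I\mu_{S'}=\mu_{S'\setminus I}$, we have
$$E_I\Gamma\le2^d\Gamma\ \text{ for all }I,\qquad E_I\mu_S\le\Gamma\ \text{ if }I\cap S\ne\emptyset.\tag{15}$$

Expand $K_j$ as a linear combination of the $E_I$, and let $K_j^S$ retain only the terms with $I\cap S=\emptyset$. By (15), the variation of $K_jp-K_j^S(g\mu_S)$ is at most $C_1\Gamma$. Moreover $K_j^S(g\mu_S)=(K_j^Sg)\mu_S$, where $K_j^S$ acts on $g(\boldsymbol y_S,\cdot)\in L^2(\nu_{S^c})$. Therefore
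$$g\mu_S\le p\le|(K_j^Sg)_j|\,\mu_S+C_1\Gamma.\tag{16}$$

The eigenvalue of $K_j^S$ on the component indexed by $J\subseteq S^c$ equals that of $K_j$ on $\mathcal H_{J\cup S}$. Since $S\ne\emptyset$, we get $\frac1d\sum_j\|K_j^Sh\|^2\le\kappa^2\|h\|^2$ for every $h\in L^2(\nu_{S^c})$, including the constants.

Let $A$ be a Borel set that depends only on $\boldsymbol y_S$. Integrate $g1_A$ against (16), and apply the Cauchy–Schwarz inequality for each fixed $\boldsymbol y_S$. This gives
$$(1-\kappa)\int_Ag^2d\mu_S\le CC_1\Gamma(A).$$
On the other hand, $g\le(1+g^2)/2$ gives
$$\mu_S(A)=p(A)\le\frac12\mu_S(A)+\frac12\int_Ag^2d\mu_S+C\Gamma(A).$$
Hence $\mu_S(A)\le C_2\Gamma(A)$ for all such $A$. It follows that
$$\mu_S\le C_2E_{S^c}\Gamma=C_2\sum_{|S'|\le n,\ S'\ne S}\mu_{S'\cap S}\le2^dC_2\Gamma_{n-1}.$$
Summing over $|S|=n$ completes the induction. ∎

By Lemma 2, $f=dp/d\nu$ is bounded. Now (13) gives
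$$1+\|f-1\|^2=\|f\|^2\le\frac1d\sum_j\|K_jf\|^2\le1+\kappa^2\|f-1\|^2,$$
so $f=1$.

For $d=2$, choose one coordinate at random to be a uniform sign, and let the other be an independent standard Gaussian. The moment-matched fill is $\nu=\mathcal N(\boldsymbol 0,\boldsymbol I_2)\ne p$. We check (9) for $q=p$.

On the set where only $y_1$ is a sign, $\boldsymbol\eta=(1,\pi)$ and $u=1/\pi$. Thus
$$(1-\mathcal D_1)(1-\mathcal D_2)=\frac{1+\pi\rho}{(1+\pi)^2}.$$
The same value holds where only $y_2$ is a sign. Almost everywhere else, $\boldsymbol\eta=(\pi/2,\pi/2)$ and $u=0$. The product is then $(1+\pi\rho/2)^2/(1+\pi)^2$, which is larger. So (9) holds and $q^*=p$.

**Part (c).** Let $\nu$ be standard Gaussian and $f=1+\varepsilon h(y_1)$, where $h\ne0$ is bounded and orthogonal to $1,y_1,y_1^2$. Then $\nu$ is the moment-matched fill, and $\eta_j=\pi+O(\varepsilon)$ uniformly.

Put $\theta=1-e^\lambda\ge\pi/2$. Applying (9) at a point with $u\ge1$ gives $\theta\le\pi/2+O(\varepsilon)$. At a point with $u=0$ it would give $\theta\ge\min_j\eta_j$, which is false for small $\varepsilon$. So the geometric mean of the $1-\mathcal D_j$ is $1-\theta$ almost everywhere.

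The $\mathcal D_j$ differ from one another by $O(\varepsilon)$, and hence $\frac1d\sum_j\mathcal D_j=\theta+O(\varepsilon^2)$. Integrating against $\sigma$ gives $\theta=\pi/2+O(\varepsilon^2)$. Therefore, uniformly,
$$\frac{dq^*}{d\nu}=\frac1d\sum_jM_jf+O(\varepsilon^2)=1+\varepsilon(\pi+2\rho/d)h+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ proves the claim. ∎

## APPENDIX C: PROOF FOR THEOREM 3

We use the fact that a locally Lipschitz image of $\mathbb R^n$ in $\mathbb R^{n+1}$ is $\sigma$-compact and Lebesgue-null. Note also that $r_S\le\mu_S$ for every missing mechanism.

**Lemma 3.** *Under Assumption 1, there are disjoint Lebesgue-null Borel sets $B_S$, $|S|>k$, with $\mu_S(B_S)=1$. For $|S|\le k$, $\mu_S$ has a density and is concentrated on the complement $B_0$ of their union. Consequently, $\eta_j=1_{\{j\in S\}}$ holds $r$-almost everywhere on $B_S$.*

*Proof.* For $|U|=k+1$, let $\mathcal M_U$ be the projection of $\mathcal G_0(\mathbb R^k)$ onto the coordinates in $U$. It is a null set. Let $\hat S(\boldsymbol y)$ be the union of all such $U$ with $\boldsymbol y_U\in\mathcal M_U$, and put $B_S=\{\hat S=S\}$.

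Let $\boldsymbol y\sim\mu_S$. If $U\subseteq S$, then $\boldsymbol y_U\in\mathcal M_U$ almost surely. Otherwise $|U\cap S|\le k$, so $\boldsymbol y_U$ has a density and almost surely avoids $\mathcal M_U$. Hence $\hat S=S$ if $|S|>k$, and $\hat S=\emptyset$ otherwise. The density statement follows from Assumption 1. ∎

**Parts (a) and (b).** Since $d-\ell>k$, we can define $R=\bigcup_{|S|\ge d-\ell}B_S$. For $|S|\ge d-\ell$, $\mu_S$ is the law of a locally Lipschitz generator $\mathcal G_S$ on $\mathbb R^{d_z}$. It uses $k$ latent variables for $\mathcal G_0$ and one for each filled entry. Hence $q_R\in\mathcal Q(d_z)$.

For $|S|<d-\ell$, $\mu_S$ has a marginal density on some $\min(d,k+d-|S|)>d_z$ coordinates. So it gives mass zero to every locally Lipschitz image of $\mathbb R^{d_z}$. Thus every $q\in\mathcal Q(d_z)$ has $u=0$ almost everywhere outside $R$.

By (10), $q_R$ is the unique minimizer. For the minimax loss, (9) on $B_S$ reads
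$$\frac{|S|}{d}\log\frac u{1+u}=\lambda,$$
which gives (6) with $\tau=-d\lambda$. If $\psi(0)=\infty$, then $u=0$ on $B_S$ for $S\ne[d]$, and $u$ is constant on $B_{[d]}$. This gives (b).

**Part (c).** Now $r_S=w_S\mu_S$. So (6) is a mixture of mutually singular laws with positive weights, and it equals $p$ exactly when $\ell=0$.

Partition the first latent coordinate into intervals whose Gaussian probabilities are the mixture weights. Map each open interval onto $\mathbb R$ by the smooth increasing map that restores a standard Gaussian, and apply the corresponding $\mathcal G_S$. Multiply the result by a Lipschitz cutoff that vanishes near the finite endpoints. This gives locally Lipschitz generators whose laws approach (6) in total variation.

For the minimax loss, $F$ is continuous in total variation. Indeed, $\omega(t)=\int_0^t\log(1+1/v)\,dv$ is concave, and Jensen's inequality gives $|F(q)-F(q')|\le\omega(\int|u-u'|\,dr)$. So the infimum of $F$ over locally Lipschitz generators is $F(q_R)$, and (11) gives the claimed convergence.

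Finally, $\mathbb P(N=i)=b_iv_{d-i}$ for $0\le i\le\ell$, where
$$b_i=\binom di\rho^i\pi^{d-i},\qquad v_n=\frac1{e^{\tau/n}-1}.$$
The $v_n$ increase with $n$, so normalization forces $v_d\ge1$, that is, $t=e^{\tau/d}\le2$. By convexity, $v_d/v_n=(t^{d/n}-1)/(t-1)\le2^{d/n}$. With $i_0=\min(\ell,\lfloor\rho d\rfloor)$, we obtain
$$\mathbb P(N=i)\le\frac{\mathbb P(N=i)}{\mathbb P(N=i_0)}\le2^{1/\pi}\frac{b_i}{b_{i_0}}.$$
For fixed $\ell$ and $i<\ell$, this is $O(1/d)$. In general, Stirling's formula gives $b_i=\exp(-d\,\mathrm{kl}(i/d\,\|\,\rho)+O(\log d))$, where $\mathrm{kl}$ is the binary relative entropy. Its unique minimizer on $[0,\gamma]$ is $\min(\gamma,\rho)$, which proves the last claim. ∎

## APPENDIX D: PROOF FOR THEOREM 4

Let $u=dq^*/dr$ and $P_k=\mathbb P(|O|\le k)=r(B_0)$. By Lemma 3 and $\psi(0)=\infty$, we have $u=0$ on $B_S$ for $k<|S|<d$. On $B_{[d]}$, $u$ equals a constant $\bar u$. By (4), $u\le\bar u$ everywhere, so $\bar u>0$ and $\lambda=\psi(1/(1+\bar u))$. This gives the stated decomposition, with
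$$1-\beta=\bar u\pi^d,\qquad \beta=\int_{B_0}u\,dr\le\bar uP_k.\tag{17}$$
Inequality (8) follows.

For a bound in the other direction, (9) gives $\psi(\min_j\eta_j/(1+u))\ge\lambda$. Equivalently, $1+u\ge(1+\bar u)\min_j\eta_j$. Integrating over $B_0$, we obtain
$$P_k+\beta\ge\bar uZ,\qquad Z:=\int_{B_0}\min_j\eta_j\,dr.\tag{18}$$

**Lemma 4.** *Under Assumption 2, $Z\ge\pi^de^{d\Delta-o(d)}$.*

*Proof.* For $|S|\le k$, let $f_S=d\mu_S/d\nu$. On $B_0$, the measure $\eta_jr$ has density $\sum_{S\ni j,\,|S|\le k}w_Sf_S$ with respect to $\nu$. For fixed $j$, the map $S\mapsto S\cup\{j\}$ is injective on $s$-subsets. Also $s+1\le k$ and $w_{S\cup\{j\}}\ge\pi w_S$. Since a minimum of sums is at least the sum of the minima,
$$Z\ge\pi\sum_{|S|=s}w_S\int\min\Big(1,\min_{j\notin S}f_{j|S}\Big)d\mu_S.$$
Here $f_{j|S}=f_{S\cup\{j\}}/f_S$ is the conditional density of $x_j$ given $\boldsymbol x_S$, with respect to $\nu_j$.

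Fix $(S,\boldsymbol x_S)$ satisfying the bound in Assumption 2. Since $\int\log_+f_{j|S}\,d\nu_j\le1$, we have $\int\log_+(1/f_{j|S})\,d\nu_j\le\Lambda+1$. Put $L=\sqrt{(\Lambda+1)d}=o(d)$. Markov's inequality gives $\nu_j(f_{j|S}<e^{-L})\le L/d$.

The filled coordinates are independent. So, for large $d$, all $f_{j|S}$ are at least $e^{-L}$ with conditional probability at least $(1-L/d)^d\ge e^{-2L}$. Hence
$$Z\ge\frac\pi2e^{-3L}\binom ds\pi^s\rho^{d-s}=\pi^de^{d\Delta-o(d)}.\qquad∎$$

If $\rho<1-\alpha$, then for large $d$ the probabilities $\mathbb P(|O|=i)$ increase on $0\le i\le k$. Thus
$$P_k=\pi^de^{d\Delta+o(d)},\tag{19}$$
and $P_k$ is exponentially small.

**Part (a).** We have $\rho^*(\alpha)<1-\alpha$. This is clear for $\alpha=0$, and otherwise $\Delta=-\log\alpha>0$ at $\rho=1-\alpha$. So (8) and (19) give the claim.

**Part (b).** By (17), (18), and Lemma 4, $1-\beta=\bar u\pi^d\le2\pi^d/Z\le e^{-d\Delta+o(d)}$.

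**Part (c).** By (17), $\bar u\ge1/(\pi^d+P_k)$, which is exponentially large. By Lemma 4 and (19), $Z\ge e^{-o(d)}P_k$. Hence $\bar uZ\ge2P_k$ for large $d$, and (18) gives $\beta\ge\bar uZ/2$. Therefore
$$\frac{Z}{2\pi^d}\le\frac\beta{1-\beta}\le\frac{P_k}{\pi^d},\qquad q_0\le\frac{\bar u}{\beta}1_{B_0}r\le\frac{2P_k}{Z}\,\mathrm{Law}(\bar{\boldsymbol x}\mid|O|\le k).$$
Both claims follow. ∎

It remains to verify the example given in Section IV.

**Lemma 5.** *Let $x_j=\phi(\boldsymbol a_j^\top\boldsymbol z)$, where $\phi:\mathbb R\to\mathbb R$ is a fixed increasing bi-Lipschitz map and the $\boldsymbol a_j$ are independent uniform unit vectors in $\mathbb R^k$. Let $\nu_j$ be the moment-matched Gaussian. Then, almost surely in the weights, Assumptions 1 and 2 hold for all large $d$.*

*Proof.* Almost surely, every $k$ of the $\boldsymbol a_j$ are linearly independent, which gives Assumption 1.

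Given $\boldsymbol x_S$, the variable $\boldsymbol a_j^\top\boldsymbol z$ is $\mathcal N(b_j,v_j)$, where $v_j\le1$ is the squared distance from $\boldsymbol a_j$ to the span of $\{\boldsymbol a_i:i\in S\}$. The image of $\nu_j$ under $\phi^{-1}$ is a fixed law with bounded density and finite variance. So the divergence in Assumption 2 is at most $C(1+b_j^2)/v_j$.

If $\alpha=0$, take $s=0$, so that $b_j=0$ and $v_j=1$. If $\alpha>0$, take $s=k-t$ with $t=\lceil\sqrt k\rceil$. Then $v_j$ has the law of $\sum_{i\le t}g_i^2/\sum_{i\le k}g_i^2$ for independent standard Gaussians $g_i$. Chi-square tail bounds give $\mathbb P(v_j<t/(4k))\le2e^{-c't}$ for some $c'>0$. Given the weights and $S$, $b_j$ is a centered Gaussian with variance at most one, so $\mathbb P(b_j^2>6\log d)\le2d^{-3}$.

A union bound shows that $\Lambda=O(\sqrt k\log d)=o(d)$ works outside an event of probability $O(d^{-2})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely the conditional probability of that event given the weights is at most $1/2$ for all large $d$. ∎
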